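\documentclass[10pt]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Proximity of the EM and SEM Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bl\"omer, Bujna, and Kuntze showed that, for Gaussian mixtures, one step of the stochastic EM algorithm is likely to stay close to the corresponding EM step.
We give a short, self-contained proof of their bounds for weights, means, and covariances.
It replaces their four concentration lemmas by one estimate of a few lines and improves a constant from $2e$ to $3$.
Two of the bounds were proved for joint probabilities but stated for conditional ones.
We prove the joint form for all parameters and the conditional form whenever the condition has probability at least $1/2$.
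An example shows that, without some such restriction, the conditional bound for covariances is false.
\end{abstract}

\section{Introduction}

A standard way to fit a mixture model to data is the Expectation-Maximization (EM) algorithm \cite{dempster77}.
In each round it divides every point among the components according to their posterior probabilities, and then refits each component to its share of the data.
The Stochastic EM (SEM) algorithm \cite{celeux85} instead gives the whole point to one component, drawn with these probabilities.
This makes refitting cheaper, at the price of a random error.

For Gaussian mixtures, Bl\"omer, Bujna, and Kuntze \cite{bbk14} bound the error made in one round.
Their main result has three parts, which concern the weights, the means, and the covariances.
In this paper we simplify its proof.

\paragraph{Related Work.}
The proof in \cite{bbk14} uses two separate tail bounds.
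For the weights, it quotes the multiplicative Chernoff bound and solves it for the deviation (Lemmas~2 and~3 there).
For the means and covariances, it derives a bound whose exponent is defined implicitly, by an equation in $ae^a$, and inverts it in two regimes (Lemmas~4 and~5 there).
Random rounding of soft clusters was later used for the fuzzy $K$-means problem \cite{bbb15}, where success with positive probability suffices; see also \cite[Ch.~3]{bujna17}.

An evident shortcut is to quote Bernstein's inequality \cite{blm13}.
This moves the work into the proof of that inequality, which bounds the moment generating function on an interval and then chooses a point of that interval.
The resulting exponent must still be compared with the thresholds of \cite{bbk14}.

Our tail estimate is a weak form of Bernstein's inequality, and we claim no novelty for it or for the exponential moment method.
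The closest arguments we know are a note of Levchenko \cite{levchenko}, who credits Van Vu, and Thm.~1 of Beygelzimer et al.\ \cite{bllrs11}.
The former has the constant $4$ where the weight bound needs $3$.
The latter uses the same inequality $e^y\leq1+y+(e-2)y^2$ as we do, and distinguishes two regimes.

\paragraph{Our Contribution.}
We observe that all thresholds in \cite{bbk14}, including the one for the weights, are at least as large as one expression of the form $\max\{\sigma\sqrt{3L},\,2CL\}$.
After a rescaling, this expression is handled by Markov's inequality for $e^{S}$ and $e^{-S}$, where $S$ is the sum in question.
Hence no concentration result is quoted, no parameter is optimized, no tail bound is inverted, and the two regimes are never separated.
The entire proof is in Sec.~\ref{sec:proof}.

Sec.~\ref{sec:conditional} is not needed for that proof.
It deals with a discrepancy between the statements and the proofs in \cite{bbk14}, which we describe in Sec.~\ref{sec:remarks}.

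\section{One Round of EM and SEM for Gaussian Mixtures}

We first recall the two updates, then state the bounds, and finally prove them.

\subsection{Update Equations}

Fix the data $x_1,\ldots,x_N\in\R^D$, the current model, and one of its components, whose index we omit.
Let $p_n$ be the posterior probability that $x_n$ belongs to this component, and let $z_n\in\{0,1\}$ indicate whether the SEM algorithm assigns $x_n$ to it.
Thus the $z_n$ are independent and $\E[z_n]=p_n$.
With $r=\sum_np_n>0$ and $W=\sum_nz_n$, the new parameters are
\begin{align*}
w^{EM}&=\frac rN\,, & w^{SEM}&=\frac WN\,,\\
\mu^{EM}&=\frac1r\sum_np_nx_n\,, & \mu^{SEM}&=\frac1W\sum_nz_nx_n\,,\\
\Sigma^{EM}&=\frac1r\sum_np_nu_nu_n^T\,, & \Sigma^{SEM}&=\frac1W\sum_nz_n(u_n-\nu)(u_n-\nu)^T\,,
\end{align*}
where $u_n=x_n-\mu^{EM}$ and $\nu=\mu^{SEM}-\mu^{EM}$.
We use $\mu^{SEM}$ and $\Sigma^{SEM}$ only on events where $W>0$.

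\subsection{Proximity Bounds}\label{sec:bounds}

As in \cite{bbk14}, the bounds involve the spreads $\Delta_i=\max_n(x_n)_i-\min_n(x_n)_i$ and the numbers $\tau_i,\rho_{ij}\geq0$ given by
\[
\tau_i^2=\sum_np_n(1-p_n)(u_n)_i^2\,,\qquad
\rho_{ij}^2=\sum_np_n(1-p_n)\left(u_nu_n^T-\Sigma^{EM}\right)_{ij}^2\,.
\]
For a failure probability $0<\delta\leq1$ we write
\[
L=\ln(2/\delta)\qquad\text{and}\qquad b(\sigma,C)=\max\left\{\sigma\sqrt{3L},\ 2CL\right\}.
\]
Finally, for $\lambda_w>0$ let $E_w$ be the event $|w^{SEM}-w^{EM}|\leq\lambda_ww^{EM}$, that is, $|W-r|\leq\lambda_wr$.

\begin{theorem}[Weights]\label{thm:weights}
If $2e^{-r/3}\leq\delta\leq1$ and $\lambda_w=\sqrt{3L/r}$, then $\Pr(E_w)\geq1-\delta$.
\end{theorem}

Next, an accurate weight is unlikely to come with an inaccurate mean.

\begin{theorem}[Means]\label{thm:means}
For all $\lambda_w,\delta\in(0,1)$ and every coordinate $i$, the probability that $E_w$ occurs and
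\begin{equation}\label{eq:mean}
\left|\left(\mu^{SEM}-\mu^{EM}\right)_i\right|\leq\frac{b(\tau_i,\Delta_i)}{(1-\lambda_w)r}
\end{equation}
fails is at most $\delta$.
\end{theorem}

The bound for the covariance has an additional term, which accounts for the error in the mean.

\begin{theorem}[Covariances]\label{thm:covariances}
Take $\lambda_w,\delta\in(0,1)$, coordinates $i,j$, and $\lambda_{\mu i},\lambda_{\mu j}>0$.
Let $E_{w,\lambda}$ be the event that $E_w$ occurs and
\begin{equation}\label{eq:assumption}
|\nu_\ell|\leq\frac{\lambda_{\mu\ell}\tau_\ell}{(1-\lambda_w)r}\qquad\text{for }\ell=i,j\,.
\end{equation}
Then the probability that $E_{w,\lambda}$ occurs and
\begin{equation}\label{eq:cov}
\left|\left(\Sigma^{SEM}-\Sigma^{EM}\right)_{ij}\right|\leq\frac{b(\rho_{ij},\Delta_i\Delta_j)}{(1-\lambda_w)r}+\frac{\lambda_{\mu i}\lambda_{\mu j}\tau_i\tau_j}{(1-\lambda_w)^2r^2}
\end{equation}
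fails is at most $\delta$.
\end{theorem}

\subsection{Remarks}\label{sec:remarks}

\paragraph{Constants.}
Thm.~\ref{thm:weights} is Thm.~1 of \cite{bbk14}.
In Thms.~2 and~3 of that paper, our numerators $b(\tau_i,\Delta_i)$ and $b(\rho_{ij},\Delta_i\Delta_j)$ are replaced by products $\lambda_\mu\tau_i$ and $\lambda_\Sigma\rho_{ij}$.
For the respective pair $(\sigma,C)$, the product equals $\sigma\sqrt{2eL}$ if $\sigma/C\geq\sqrt{2eL}/e$, and $2CL$ otherwise.
This condition is equivalent to $\sigma\sqrt{2eL}\geq2CL$.
So in both cases the product is
\[
b^*(\sigma,C)=\max\left\{\sigma\sqrt{2eL},\ 2CL\right\}\ \geq\ b(\sigma,C)\,,
\]
and our bounds are never larger than the original ones.

\paragraph{Conditioning.}
Let $A$ be $E_w$ or $E_{w,\lambda}$, and let $F$ be the failure of the corresponding bound.
The proofs in \cite{bbk14} apply an unconditional tail bound and afterwards use $A$ as a deterministic hypothesis.
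They therefore establish $\Pr(F\cap A)\leq\delta$.
This is the form stated above.
It is also the form needed in \cite{bbk14} to combine the theorems, since $\Pr(F\cup A^c)=\Pr(F\cap A)+\Pr(A^c)$.

The statements printed in \cite{bbk14}, however, read $\Pr(F\mid A)\leq\delta$.
For covariances this is false in general (Prop.~\ref{prop:example}).
Both printed statements are true if $\Pr(A)\geq1/2$ (Prop.~\ref{prop:conditional}), and for the means this covers every $\lambda_w<1$ that Thm.~\ref{thm:weights} can supply.
We do not decide the conditional bound for the means when $\Pr(E_w)<1/2$.
The argument of \cite{bbk14} does not give it either.

\subsection{Proof of the Bounds}\label{sec:proof}

All three theorems rest on the following estimate.

\begin{lemma}\label{lem:tail}
Let $a_1,\ldots,a_N\in[-C,C]$, and let $S=\sum_n(z_n-p_n)a_n$, which has variance $\sigma^2=\sum_np_n(1-p_n)a_n^2$.
If $t\geq b(\sigma,C)$, then $\Pr(|S|>t)\leq\delta$.
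\end{lemma}
\begin{proof}
We may assume $t>0$, as otherwise $S=0$.
Scale the $a_n$, $C$, and $t$ by a common factor so that $t=2L$.
The hypothesis becomes $C\leq1$ and $\sigma^2\leq4L/3$.
For $|y|\leq1$ the exponential series gives $e^y\leq1+y+(e-2)y^2$.
The summands of $S$ are independent, centered, and lie in $[-1,1]$, so
\begin{equation}\label{eq:mgf}
\E\left[e^{\pm S}\right]\leq\prod_n\left(1+(e-2)p_n(1-p_n)a_n^2\right)\leq e^{(e-2)\sigma^2}.
\end{equation}
This is at most $e^L$ because $e-2<3/4$.
By Markov's inequality, for each sign, $\Pr(\pm S>2L)\leq e^{L-2L}=\delta/2$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:weights}]
Take $a_n=C=1$, so that $S=W-r$ and $\sigma^2\leq r$.
The assumption on $\delta$ says that $r\geq3L$.
Hence $t=\lambda_wr=\sqrt{3Lr}$ is at least $\sigma\sqrt{3L}$ and at least $3L$, and Lemma~\ref{lem:tail} applies.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:means}]
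Take $a_n=(u_n)_i$.
Then $\sigma=\tau_i$, and $|a_n|\leq\Delta_i$ because $\mu^{EM}$ is a weighted average of the data.
Since $\sum_np_na_n=0$, we have $S=\sum_nz_na_n=W\nu_i$.
On $E_w$ we have $W\geq(1-\lambda_w)r$, so there \eqref{eq:mean} can fail only if $|S|>b(\tau_i,\Delta_i)$.
Now apply Lemma~\ref{lem:tail}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:covariances}]
Take $a_n=(u_nu_n^T-\Sigma^{EM})_{ij}$.
Then $\sigma=\rho_{ij}$, and again $\sum_np_na_n=0$.
Expanding $\Sigma^{SEM}$ and using $\sum_nz_nu_n=W\nu$ gives
\[
\left(\Sigma^{SEM}-\Sigma^{EM}\right)_{ij}=S/W-\nu_i\nu_j\,.
\]
So on $E_{w,\lambda}$ the bound \eqref{eq:cov} can fail only if $|S|>b(\rho_{ij},\Delta_i\Delta_j)$.

To apply Lemma~\ref{lem:tail} we need $|a_n|\leq\Delta_i\Delta_j$, which is used without proof in \cite{bbk14}.
The bounding box of the points $((u_n)_i,(u_n)_j)$ contains the origin and has area $\Delta_i\Delta_j$.
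Each product $(u_n)_i(u_n)_j$ is the signed area of a rectangle in this box with a corner at the origin, and rectangles of opposite sign lie in different quadrants.
Hence any two of these products differ by at most $\Delta_i\Delta_j$.
As $(\Sigma^{EM})_{ij}$ is a weighted average of them, $|a_n|\leq\Delta_i\Delta_j$ follows.
\qed
\end{proof}

\section{Conditional Bounds}\label{sec:conditional}

We now turn to the statements as printed in \cite{bbk14}.
Throughout this section, \eqref{eq:mean} and \eqref{eq:cov} are read with the original threshold $b^*$ in place of $b$.

\subsection{Likely Conditions}

The larger threshold leaves enough room to halve the failure probability.

\begin{proposition}\label{prop:conditional}
If $\Pr(E_w)\geq1/2$, then \eqref{eq:mean} holds with probability at least $1-\delta$ given $E_w$.
If $\Pr(E_{w,\lambda})\geq1/2$, then \eqref{eq:cov} holds with probability at least $1-\delta$ given $E_{w,\lambda}$.
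\end{proposition}
\begin{proof}
It suffices to show that $t=b^*(\sigma,C)$ gives $\Pr(|S|>t)\leq\delta/2$ in Lemma~\ref{lem:tail}.
The proofs above then bound the joint probabilities by $\delta/2$, and we divide by the probability of the condition.

Scale to $t=2L$ as before, so that $C\leq1$ and $\sigma^2\leq2L/e$.
Let $s=e^L=2/\delta\geq2$.
We use \eqref{eq:mgf} and $2(e-2)/e<0.53$, and bound the concave function $s^{0.53}$ by its tangent at $s=4$.
Since $4^{0.53}<2.1$, this yields
\[
\E[\cosh S]\leq s^{0.53}\leq2.1\,(0.47+0.53\,s/4)\leq1+\tfrac{9}{32}s\,.
\]
Moreover, $\cosh(2L)-1=\frac12(s-1/s)^2\geq\frac9{32}s^2$.
Markov's inequality for $\cosh S-1$ now gives $\Pr(|S|>2L)\leq1/s=\delta/2$.
\qed
\end{proof}

Suppose $\lambda_w$ comes from Thm.~\ref{thm:weights}, with any admissible failure probability.
Then $\lambda_w^2r\geq3\ln2>2$, and Chebyshev's inequality gives $\Pr(E_w)\geq1-1/(\lambda_w^2r)>1/2$.
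Now suppose that \eqref{eq:assumption} comes from \eqref{eq:mean} as well, and that the failure probabilities chosen for the weight and the two mean coordinates are at most $1/4$.
Then the preceding proof gives $\Pr(E_{w,\lambda})\geq1-\frac14-\frac18-\frac18=\frac12$.

\subsection{Unlikely Conditions}

Conditioning on a very accurate mean can force an inaccurate covariance.

\begin{proposition}\label{prop:example}
For every $\delta\in(0,1)$ there are a one-dimensional instance and a value $\lambda_{\mu1}>0$ such that, with $\lambda_w=1/2$, the event $E_{w,\lambda}$ has positive probability and \eqref{eq:cov} fails on all of it.
\end{proposition}
\begin{proof}
Let the current model have two identical components of equal weight, so that all $p_n=1/2$.
For a positive integer $m$, let the data consist of $m+1$ copies of $m$, of $m$ copies of $-(m+1)$, and of $2m+1$ zeros.
Then
\[
N=4m+2\,,\quad r=\Delta_1=2m+1\,,\quad\mu^{EM}=0\,,\quad\Sigma^{EM}=m(m+1)/2\,.
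\]
Choose $\lambda_{\mu1}$ so that \eqref{eq:assumption} reads $|\mu^{SEM}|\leq1/(2N)$.
The event $E_{w,\lambda}$ has positive probability, since it occurs when exactly the nonzero points are selected.

On $E_{w,\lambda}$ the integer $W\mu^{SEM}$ has absolute value at most $1/2$, so it is zero.
As $m$ and $m+1$ are coprime, either none or all of the nonzero points are selected.
In the first case $\Sigma^{SEM}=0$.
In the second case $\Sigma^{SEM}=m(m+1)r/W\geq\frac23m(m+1)$.
Either way,
\[
\left|\Sigma^{SEM}-\Sigma^{EM}\right|\geq m(m+1)/6\,.
\]
On the other hand, $\rho_{11}\leq\Delta_1^2\sqrt N/2$.
So for fixed $\delta$ the first term on the right of \eqref{eq:cov} is $O(m^{3/2})$, and the second is $1/(4N^2)$.
Every sufficiently large $m$ gives the claim.
\qed
\end{proof}

\end{document}
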